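# Choosing the Estimation-Error Matrix from Data: Diagonal versus Dense Matrices in Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

The best estimation-error matrix for a robust portfolio depends on the unknown expected returns. We ask whether a good matrix can be identified from the same sample that is used to build the portfolio. We study the long-only model with $n$ assets, a variance threshold $v$, a known covariance matrix and $N$ independent normal observations. For diagonal matrices we give a closed-form estimate of the portfolio's actual return. Simultaneously over $M$ candidates fixed in advance, its expected error is at most $\sqrt{v\log(2M)/(\alpha N)}$ times a polylogarithm of $n/\alpha$, where $\alpha$ is the smallest eigenvalue of the asset correlation matrix. The expected returns, the radii and the positive diagonal entries are arbitrary. The candidate with the highest estimate matches the best candidate within the same bound, and this is worst-case optimal up to logarithms for independent assets and $\log_2 M\le n/2$. Dense matrices admit no such guarantee. We construct a market of independent assets and two candidates, one of them dense, such that every portfolio rule trails the better candidate by $n^c\sqrt{v/N}$ for some expected returns. Here $c>0$ is a small absolute constant.

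*Key words:* robust optimization, portfolio optimization, out-of-sample performance, Stein's lemma

## 1. Introduction

An investor divides one unit of capital among $n\ge2$ assets. The returns have an unknown mean $\mu$ and a known positive definite covariance matrix $\Sigma$ with diagonal entries $\sigma_i^2$. The feasible portfolios are
$$\mathcal X=\{x\in\mathbb R^n_+:\ \mathbf 1^\top x=1,\ x^\top\Sigma x\le v\},$$
where $v$ exceeds the minimum variance of a long-only portfolio. The investor observes the sample mean $\hat\mu\sim\mathcal N(\mu,\Sigma/N)$ and solves
$$\max_{x\in\mathcal X}\ \hat\mu^\top x-\kappa\sqrt{x^\top\Xi x}.\tag{1}$$
The positive definite matrix $\Xi$ is the estimation-error matrix, and $\kappa\ge0$ is the radius. The Markowitz model is the case $\kappa=0$. We call a pair $(\Xi,\kappa)$ a *candidate*, and we call $\mu^\top x$ the *actual return* of the portfolio $x$.

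Cornuéjols, Elçi and Patil (2024) proved that some diagonal $\Xi$ brings the actual return arbitrarily close to the optimum. Their matrix is built from the unknown optimal portfolio. They then compared the matrices $\Xi(k)=\operatorname{diag}(\sigma_i^{-k})$ and several radii in simulations where $\mu$ is known, and found that the choice matters. An investor must make this comparison without knowing $\mu$. We study how well this can be done.

The natural unit is $\sqrt{v/N}$, the standard error of the estimated return of one fixed portfolio at the risk threshold. The loss of the Markowitz portfolio can be of order $\sqrt n$ such units (Example 1).

### 1.1. Literature Review

Stubbs and Vance (2005) discuss how to construct $\Xi$, and Scherer (2007) questions whether robust portfolios improve on shrinkage. The difference between estimated and actual frontiers goes back to Broadie (1993). Siegel and Woodgate (2007) and Paulsen and Söhl (2020) correct the optimism of sample-based portfolios when short sales are allowed. Pav (2026) compares corrections for the choice of a single best asset. Iyengar et al. (2023) give a large-sample correction for general data-driven optimization.

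The closest work treats linear optimization with many noisy coefficients. Gupta and Rusmevichientong (2021) use the identity of Stein (1981) to select near-best policies, including regularized policies related to ellipsoidal uncertainty sets. They assume independent errors and few coupling constraints. Gupta et al. (2024) obtain uniform relative errors $\tilde O(n^{-1/3})$ and $\tilde O(n^{-1/4})$ for two classes of weakly coupled problems. Chen et al. (2025) reach $\tilde O(n^{-1/2})$ for separable threshold rules. These results do not cover (1) with a general $\Sigma$, where both the errors and the risk constraint couple all assets.

Bellec and Zhang (2021) express the variance of the error in Stein's identity through the Jacobian of the estimator, and deduce oracle inequalities for Lipschitz estimators. The solution of (1) can be discontinuous in $\hat\mu$. Controlling its Jacobian is the main difficulty here.

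### 1.2. Background on Robust Optimization

For $\kappa>0$, problem (1) maximizes the worst-case return over the ellipsoid $\{\mu':(\mu'-\hat\mu)^\top\Xi^{-1}(\mu'-\hat\mu)\le\kappa^2\}$ (Ben-Tal and Nemirovski 1999). Its optimal value is convex in $\hat\mu$, so the solution $x$ is almost surely unique. Put $\rho=\sqrt{x^\top\Xi x}$ and $\eta=\kappa/\rho$. By Slater's condition there are $\lambda\ge0$, $\nu\in\mathbb R$ and $s\in\mathbb R^n_+$ with
$$\hat\mu=\eta\,\Xi x+\lambda\Sigma x+\nu\mathbf 1-s,\qquad s^\top x=0,\qquad \lambda(v-x^\top\Sigma x)=0.\tag{2}$$
If $\lambda$ is not unique, we take its smallest value. We write $S$ for the support of $x$, and $\Sigma_S,\Xi_S$ for the principal submatrices on $S$.

We will use the following consequence of the construction of Cornuéjols et al. (2024).

**LEMMA 1.** *For every $x^\circ\in\mathcal X$ and every $\mu$, there are diagonal candidates whose portfolios $x$ make $\mathbb E|x-x^\circ|$ arbitrarily small.*

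*Proof.* Feasible portfolios with positive entries are dense in $\mathcal X$, so assume $x^\circ>0$. With $\Xi=\operatorname{diag}(1/x_i^\circ)$, the point $x^\circ$ is the unique minimizer of $x^\top\Xi x$ on the simplex. Hence the solution of (1) tends to $x^\circ$ as $\kappa\to\infty$, for every $\hat\mu$. Apply bounded convergence. □

### 1.3. Contributions

Let $\alpha\in(0,1]$ be the smallest eigenvalue of the correlation matrix, so that $\Sigma\succeq\alpha\operatorname{diag}(\sigma_i^2)$. In a factor model with uncorrelated residuals, $\alpha$ is at least the smallest fraction of an asset's variance that is idiosyncratic. The number and the structure of the factors are otherwise irrelevant.

Section 2 gives a closed-form estimate of the actual return of any diagonal candidate. When $\alpha$ is bounded below, its error is only polylogarithmically larger than the unit $\sqrt{v/N}$. Section 3 deduces a rule for choosing among $M$ diagonal candidates without holding out data. Up to a factor $\alpha^{-1/2}$ and logarithms, the choice costs no more than a choice among $M$ fixed portfolios. Section 4 shows that one dense candidate can raise the cost to a power of $n$, even when $\alpha=1$ and $M=2$.

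Diagonal matrices are therefore statistically different from dense ones, in addition to being simpler. To our knowledge, both sides of this separation are new. Throughout, $|\cdot|$ is the Euclidean norm, and $C,c$ are positive absolute constants that may change from line to line.

## 2. Diagonal Estimation-Error Matrices

Fix $M$ candidates with diagonal matrices and a level $\delta\in(0,1)$. Put
$$\ell=\log\frac{2n}{\alpha\delta},\qquad m=\ell+\log M,\qquad t_0=\frac{\sqrt{\alpha m}}{\ell}.$$
For each candidate, solve (1) and compute
$$\hat r=\hat\mu^\top x-\frac1N\operatorname{tr}\left(\Sigma_S\Big[\Big(\lambda+\frac{t_0}{\sqrt{Nv}}\Big)\Sigma_S+\eta\,\Xi_S\Big]^{-1}\right).\tag{3}$$
The correction has the form suggested by Stein's identity. The term $t_0$ caps the contribution of directions in which the portfolio is very sensitive to the data.

**THEOREM 1.** *Let $\hat\mu\sim\mathcal N(\mu,\Sigma/N)$. Let $(\Xi^j,\kappa^j)$, $j=1,\dots,M$, be fixed candidates with $\Xi^j$ diagonal and positive definite and $\kappa^j\ge0$. For every $\mu$, with probability at least $1-\delta$,*
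$$\max_{j\le M}\ |\hat r^j-\mu^\top x^j|\ \le\ C\,\ell^2\sqrt{\frac{v\,(\ell+\log M)}{\alpha N}}.$$

The proof first shows that the Jacobian of the portfolio has few large eigenvalues. It then obtains the two sides of the error bound by Gaussian changes of variables. We borrow two general devices: such changes of variables (see Üstünel and Zakai 2000), and the splitting of Gaussian noise into independent parts (see Leiner et al. 2021).

### 2.1. Preliminaries

Multiply the objective by $\sqrt{N/v}$ and replace $\Sigma$ by $\Sigma/v$. This replaces $\lambda$ by $\sqrt{Nv}\,\lambda$ and multiplies $\hat r$ by $\sqrt{N/v}$. We may therefore assume $N=v=1$.

Fix one candidate, with $\Xi=\operatorname{diag}(\xi_i)$. Let $A=\Sigma^{1/2}$ have columns $a_i$, and put
$$y=A^{-1}\hat\mu=\theta+z,\qquad z\sim\mathcal N(0,I),\qquad u=Ax.$$
Then $|a_i|=\sigma_i$, $|u|\le1$ and $(\hat\mu-\mu)^\top x=z^\top u$. We must compare $z^\top u$ with the trace $\Delta$ in (3). Define also
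$$\bar x=x/\rho,\qquad q_i=a_i^\top(y-\lambda u)-\nu=\kappa\xi_i\bar x_i-s_i,\qquad H(S')=\sum_{i\in S'}\frac{a_ia_i^\top}{\xi_i}.$$

The solution and its multipliers are semialgebraic functions of $y$. On an open set of full measure they are therefore smooth, with $S$ and the sign of $\lambda$ locally constant (Bochnak et al. 1998). We consider only such $y$. The map $u$ is the gradient of the optimal value, so its Jacobian $Du$ is symmetric and positive semidefinite.

Differentiating the rows of (2) in $S$ shows that $Du$ differs from
$$J=A_S(\lambda\Sigma_S+\eta\,\Xi_S)^{-1}A_S^\top$$
by a matrix of rank at most three, one for each of $\eta,\lambda,\nu$. Here $A_S$ consists of the columns in $S$. If $\lambda=\eta=0$ on an open set, then (2) forces $|S|=1$ and $Du=0$, and we put $J=0$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $J$, and let
$$\Delta_0=\sum_i\frac{\gamma_i}{1+t_0\gamma_i}.$$
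Then $\Delta=\Delta_0$, except in the degenerate case just mentioned, where $\Delta-\Delta_0=1/t_0$. Moreover $J\preceq I/\lambda$ if $\lambda>0$, and $J\preceq H(S)/\eta$ if $\eta>0$.

By eigenvalue interlacing, for symmetric $X,X'$ and nondecreasing $\varphi:\mathbb R\to[0,1]$,
$$|\operatorname{tr}\varphi(X)-\operatorname{tr}\varphi(X')|\le\operatorname{rank}(X-X').\tag{4}$$

Primes will denote quantities at a second point $y'$. We write $w=y-y'$ and $\|x\|_\Xi=\sqrt{x^\top\Xi x}$.

**LEMMA 2.** *For any two points,*
$$w^\top(u-u')\ \ge\ \frac{\kappa(\rho+\rho')}2\,\|\bar x-\bar x'\|_\Xi^2+\frac{\lambda+\lambda'}2\,|u-u'|^2.\tag{5}$$

*Proof.* Subtract the two instances of (2) and multiply by $x-x'$. The penalty terms give exactly the first term on the right, because $\bar x$ and $\bar x'$ have unit $\Xi$-norm. Since $|u|=1\ge|u'|$ when $\lambda>0$, we have $\lambda u^\top(u-u')\ge\frac\lambda2|u-u'|^2$, and likewise for $\lambda'$. The budget terms vanish, and the slack terms contribute $s^\top x'+s'^\top x\ge0$. □

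### 2.2. The Jacobian Has Few Large Eigenvalues

Set $\epsilon=\sqrt\alpha/(128\ell)$ and $\beta=2\epsilon\sqrt\ell$. Then $t_0/\epsilon=128\sqrt m$. Split the noise as
$$z=\sqrt{1-\epsilon^2}\,z_0+\epsilon z_1,\qquad y_0=\theta+\sqrt{1-\epsilon^2}\,z_0,$$
where $z_0,z_1$ are independent standard normal vectors. Let $g_i=a_i^\top(y_0-\theta)/\sigma_i$. The covariance matrix of $g$ is at least $(\alpha/2)I$. We may thus write $g=\tilde g+\sqrt{\alpha/2}\,\zeta$, where $\zeta$ is standard normal and $\tilde g,\zeta,z_1$ are independent.

Define the norm $\|h\|_*=\max_i|a_i^\top h|/\sigma_i$. The event
$$\mathcal E=\big\{\max(\|g\|_\infty,\|\zeta\|_\infty,\|z_1\|_*)\le2\sqrt\ell\big\}$$
does not depend on the candidate, and it fails with probability at most $3ne^{-2\ell}\le\delta/2$. We call an event *negligible* if its probability is at most $e^{-3m}$.

We first approximate the support $S$ by sets that depend only on $z_0$. For $\tau\in\mathbb R^n$, put
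$$S^+_\tau=\{i:g_i\ge\tau_i-3\beta\},\qquad S^-_\tau=\{i:g_i\ge\tau_i+3\beta\}.$$

**LEMMA 3.** *For each $t\ge t_0$ there is a deterministic set $\mathcal T_t\subset\mathbb R^n$ with $\log|\mathcal T_t|\le Ct^2/\epsilon^2$ and the following property. On $\mathcal E\cap\{\lambda\le t\}$, some $\tau\in\mathcal T_t$ satisfies $S\subseteq S_\tau^+$ and $q_i>0$ for all $i\in S_\tau^-$.*

*Proof.* The dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986) states that, for any norm $\|\cdot\|_*$, the Euclidean ball of radius $t$ has a $\beta$-net of size at most $\exp\big(C(t\,\mathbb E\|z\|_*/\beta)^2\big)$. Here $\mathbb E\|z\|_*\le\sqrt{2\log 2n}$, so the net has at most $\exp(Ct^2/\epsilon^2)$ points.

For a net point $h$ and a real number $\nu$, let $\tau_i^0=(a_i^\top h+\nu-\mu_i)/\sigma_i$. Round $\tau_i^0$ to the nearest point $\tau_i$ of the grid $\Gamma=\beta\mathbb Z\cap[-3\sqrt\ell,3\sqrt\ell]$. Let $\mathcal T_t$ be the set of vectors so obtained. Each coordinate is monotone in $\nu$, so each $h$ contributes at most $n|\Gamma|\le e^{C\ell}$ vectors. This gives the size bound.

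On $\mathcal E\cap\{\lambda\le t\}$, take $h$ with $\|\lambda u-h\|_*\le\beta$ and take the actual multiplier $\nu$. Then $|q_i/\sigma_i-(g_i-\tau_i^0)|\le2\beta$. If $\tau_i^0$ lies within the range of $\Gamma$, then $q_i/\sigma_i$ is within $5\beta/2$ of $g_i-\tau_i$. Otherwise $|g_i-\tau_i|\ge4\beta$, and $q_i$ has the sign of $g_i-\tau_i$. The conclusion follows because $q_i\ge0$ on $S$. □

Let $t$ range over $t_0,2t_0,4t_0,\dots$, and let $k_t=\lceil C_1t^2/\epsilon^2\rceil$ for a large absolute constant $C_1$. For $\tau\in\mathcal T_t$, let $\omega_{t,\tau}$ be the $8k_t$-th largest eigenvalue of $H(S^+_\tau)$, or zero if $8k_t>n$.

**LEMMA 4.** *On $\mathcal E$, outside a negligible event, the following holds for every such $t$ with $\lambda\le t$. There is $\tau\in\mathcal T_t$ with $S\subseteq S^+_\tau$ and $t\,\omega_{t,\tau}\le\eta$.*

*Proof.* Fix $t$ and $\tau\in\mathcal T_t$, and drop the subscripts. There is nothing to prove when $\omega=0$.

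*Step 1: $H(S^-)$ has $k$ eigenvalues that are at least $\omega/8$.* Condition on $\tilde g$. There are numbers $b_i$ such that
$$S^+=\{i:\zeta_i\ge b_i\},\qquad S^-=\{i:\zeta_i\ge b_i+\beta'\},\qquad \beta'=6\beta\sqrt{2/\alpha}\le\frac1{6\sqrt\ell}.$$
Delete from both sets the indices with $b_i>2\sqrt\ell$. This changes nothing on $\mathcal E$. Now condition on $S^+$ as well. The normal hazard rate at $b$ is at most $1+\max(b,0)$. Hence the members of $S^+$ belong to $S^-$ independently, each with probability at least $\exp(-4\sqrt\ell\,\beta')\ge1/2$.

Let $U$ be spanned by the top $8k$ eigenvectors of $H(S^+)$. Let $P_U$ be the projection onto $U$ and $H_U$ the restriction of $H(S^+)$ to $U$. The vectors $c_i=H_U^{-1/2}P_Ua_i/\sqrt{\xi_i}$ satisfy $\sum_{S^+}c_ic_i^\top=I_U$. Thus $|c_i|\le1$ and $\sum_{S^+}|c_i|^2=8k$.

By Hoeffding's inequality, $X=\sum_{S^-}c_ic_i^\top\preceq I_U$ has trace at least $2k$, except with probability $e^{-k}$. It then has $k$ eigenvalues that are at least $1/8$. Consequently $H(S^-)\succeq H(S^+)/8\succeq(\omega/8)I$ as quadratic forms on a $k$-dimensional subspace of $U$.

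*Step 2: $\eta<t\omega$ is unlikely.* Condition on a value of $z_0$ for which the conclusion of Step 1 holds. Let
$$B=\{y:\ \lambda\le t,\ \eta<t\omega,\ q_i>0\text{ for all }i\in S^-\}.$$
This set is empty if $\kappa=0$, so assume $\kappa>0$. The quadratic form
$$Q(h)=\min_{b\in\mathbb R}\sum_{i\in S^-}\frac{(a_i^\top h-b)^2}{\xi_i}$$
is $H(S^-)$ minus a form of rank at most one. So $Q$ has an invariant subspace $W$ of dimension $k-1$ on which its eigenvalues are at least $\omega/8$.

Take $y,y'\in B$ with $w\in W$. Put $h=\lambda u-\lambda'u'$, so that $|h|\le2t$. For $i\in S^-$,
$$a_i^\top(w-h)-(\nu-\nu')=q_i-q_i'=\kappa\xi_i(\bar x_i-\bar x_i').$$
Using (5) and $|u-u'|\le2$, we obtain
$$\frac\omega8(|w|-2t)_+^2\le Q(w-h)\le\kappa^2\|\bar x-\bar x'\|^2_\Xi\le2\max(\eta,\eta')|w|\le2t\omega|w|.$$
Hence $|w|\le20t$. Every section of $B$ parallel to $W$ thus lies in a ball of radius $20t$. Given $z_0$, we have $y\sim\mathcal N(y_0,\epsilon^2I)$. Bounding the density on $W$ by its maximum gives
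$$\mathbb P(y\in B\mid z_0)\le\left(\frac{400e\,t^2}{\epsilon^2(k-1)}\right)^{(k-1)/2}\le e^{-(k-1)}.$$

For large $C_1$, the failure probabilities in the two steps sum over $\mathcal T_t$ to at most $e^{-t^2/\epsilon^2}$. Their sum over $t$ is at most $e^{-3m}$. Outside these events, the vector $\tau$ from Lemma 3 has $t\omega\le\eta$. □

On the event of Lemma 4, fewer than $8k_t$ eigenvalues of $J$ exceed $1/t$, for every $t$ in the sequence. If $\lambda>t$, this follows from $J\preceq I/\lambda$. If $\lambda\le t$ and $\eta>0$, it follows from $J\preceq H(S^+_\tau)/\eta$. If $\lambda\le t$ and $\eta=0$, then $\omega_{t,\tau}=0$, so $|S|<8k_t$. Therefore $\min(t_0\gamma_i,1)^2\le Cm/i$ for all $i$, and
$$\sum_i\min(t_0\gamma_i,1)^2\le Cm\ell.\tag{6}$$

### 2.3. Proof of Theorem 1

*Lower bound on $z^\top u$.* By (5), the map $y\mapsto y+t_0u$ is injective. Changing variables in the Gaussian integral gives
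$$\mathbb E\Big[\det(I+t_0Du)\exp\big(-t_0z^\top u-t_0^2|u|^2/2\big)\Big]\le1.$$
Since $\log(1+b)\ge b/(1+b)$, inequality (4) gives $\log\det(I+t_0Du)\ge t_0\Delta_0-3$. Also $t_0^2\le m$. By Markov's inequality, outside a negligible event,
$$z^\top u\ge\Delta_0-Cm/t_0.\tag{7}$$

*Upper bound on $z^\top u$.* The map in the opposite direction, $y\mapsto y-t_0u$, need not be injective. We modify it so that it has few preimages.

Condition on $z_0$. We consider one case for each $\tau\in\mathcal T_{t_0}$, and one further case. Each case specifies a set $B$, a subspace $V$ and a function $\psi:B\to[1,3]$. Write $P$ for the orthogonal projection onto $V^\perp$.

- In the further case, $B=\{\lambda>t_0\}$, $V=\{0\}$ and $\psi=1$. The set $B$ is a single *piece*.
- In case $\tau$, let $V$ be spanned by the top $\min(n,8k_{t_0})$ eigenvectors of $H(S_\tau^+)$. Put $\omega=\omega_{t_0,\tau}$ and
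$$B=\{y:\ S\subseteq S_\tau^+,\ t_0\omega\le\eta,\ |Pu|\ge n^{-1/2}\}.$$
Cut $B$ into pieces on which $\rho\in(\rho_0/2,\rho_0]$, with $\rho_0$ a power of two. On such a piece put $\psi=2\rho_0/\rho-1$.

In case $\tau$, every vector $h$ supported on $S^+_\tau$ satisfies
$$|PAh|\le\sqrt\omega\,\|h\|_\Xi.\tag{8}$$
In particular, $B$ is empty if $\kappa=0$. In all cases $\dim V\le Cm$, and there are at most $e^{Cm}$ cases. Define
$$G=\psi u,\qquad \Phi(y)=y-\frac{t_0}8PG(y).$$

We claim that if $y,y'$ lie in the same piece and $w\in V^\perp$, then
$$w^\top(G-G')\le4|w|^2/t_0.\tag{9}$$
In the further case, (5) gives $|u-u'|\le|w|/t_0$, which suffices. In case $\tau$ we have $G=2\rho_0A\bar x-u$ and $\omega\le2\kappa/(\rho_0t_0)$. By (5) and (8),
$$w^\top(G-G')\le2\rho_0\sqrt\omega\,|w|\,\|\bar x-\bar x'\|_\Xi-\frac{\kappa\rho_0}2\|\bar x-\bar x'\|_\Xi^2\le\frac{2\rho_0\omega}\kappa|w|^2\le\frac{4|w|^2}{t_0}.$$

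Next we count preimages. If $\Phi(y)=\Phi(y')$, then $w=\frac{t_0}8P(G-G')$ lies in $V^\perp$ and $|w|\le t_0$. If the two points lie in one piece, (9) gives $|w|^2\le|w|^2/2$, so they coincide.

For two such points in any pieces of case $\tau$, (5) gives $\|\bar x-\bar x'\|_\Xi^2\le4t_0/(\kappa\rho)$. Since $\omega\le\kappa/(\rho t_0)$, (8) gives $|PA(\bar x-\bar x')|\le2/\rho$. Also $|PA\bar x|\le1/\rho$. Hence
$$n^{-1/2}\le|Pu'|=\rho'|PA\bar x'|\le3\rho'/\rho.$$
By symmetry, the values of $\rho$ at all preimages of a point lie within a factor $3\sqrt n$ of one another. Thus $\Phi$ is at most $C\ell$-to-one on $B$.

The pieces are semialgebraic, so their boundaries are null. At an interior point, let $T$ be the symmetric part of $\frac{t_0}8P\,DG\,P$. By (9), $T\preceq I/2$. A real matrix with positive definite symmetric part has determinant at least that of its symmetric part (the Ostrowski–Taussky inequality; see Horn and Johnson 2013). Therefore
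$$\det D\Phi=\det\Big(I-\frac{t_0}8P\,DG\,P\Big)\ge\det(I-T).$$

Put $\chi=t_0\psi/8\in[t_0/8,3t_0/8]$. Since $DG=\psi\,Du+u\nabla\psi^\top$, the matrix $T-\chi J$ has rank at most $2\dim V+5$. Let $\varphi(b)=-\log(1-\min(b_+,1/2))$. Treating $t_0\gamma\le1$ and $t_0\gamma>1$ separately, we have for all $\gamma\ge0$
$$\varphi(\chi\gamma)\le\frac{\chi\gamma}{1+t_0\gamma}+\min(t_0\gamma,1)^2.$$
By (4), whenever (6) holds,
$$-\log\det D\Phi\le\operatorname{tr}\varphi(T)\le\chi\Delta_0+Cm\ell.\tag{10}$$

Now apply the area formula to $\Phi$ and the density of $\mathcal N(y_0,\epsilon^2I)$:
$$\mathbb E\left[\mathbf 1_B\,\det D\Phi\,\exp\Big(\frac{\chi\,z_1^\top Pu}\epsilon-\frac{\chi^2|Pu|^2}{2\epsilon^2}\Big)\ \Big|\ z_0\right]\le C\ell.$$
We have $\chi^2/\epsilon^2\le Cm$. Use Markov's inequality and a union bound over the cases. Outside a negligible event, in every case with $y\in B$,
$$\chi\,z_1^\top Pu/\epsilon\le-\log\det D\Phi+Cm.\tag{11}$$

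The subspaces $V$ depend only on $z_0$. Outside two more negligible events, $|(I-P)z_1|\le C\sqrt m$ in every case, and $|z_1|\le C\sqrt{nm}$.

On the event of Lemma 4, there is a case in which either $y\in B$ or $|Pu|<n^{-1/2}$. In the first alternative we use (10) and (11). In the second, $z_1^\top Pu\le C\sqrt m$ and $\Delta_0\ge0$. In both,
$$z_1^\top u/\epsilon\le\Delta_0+Cm\ell/t_0+C\sqrt m/\epsilon.$$

Finally, $z_1=\epsilon z+\sqrt{1-\epsilon^2}\,z_2$, where $z_2=\sqrt{1-\epsilon^2}\,z_1-\epsilon z_0$ is standard normal and independent of $z$. Since $u$ is a function of $z$, we have $|z_2^\top u|\le C\sqrt m$ outside a negligible event. Combining this with (7) and $|\Delta-\Delta_0|\le1/t_0$ gives
$$|z^\top u-\Delta|\le Cm\ell/t_0+C\sqrt m/\epsilon\le C\ell^2\sqrt{m/\alpha}.$$
We excluded six negligible events for each candidate. The total failure probability is at most $\delta/2+6Me^{-3m}\le\delta$. □

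## 3. Selecting a Diagonal Matrix from the Sample

Let $\hat\jmath$ maximize $\hat r^j$, computed with $\delta=1/n$.

**THEOREM 2.** *Under the assumptions of Theorem 1, with $\ell=\log(2n^2/\alpha)$, for every $\mu$,*
$$\mathbb E\Big[\max_j\mu^\top x^j-\mu^\top x^{\hat\jmath}\Big]\le2\,\mathbb E\max_j|\hat r^j-\mu^\top x^j|\le C\ell^2\sqrt{\frac{v(\ell+\log M)}{\alpha N}}.$$
*Conversely, let $\Sigma=I$, $M=2^q$ and $v=1/q$, for an integer $1\le q\le n/2$. There are $M$ diagonal candidates such that, for every rule $\hat x$ with values in $\mathcal X$, some $\mu$ satisfies*
$$\max_j\mathbb E\,\mu^\top x^j-\mathbb E\,\mu^\top\hat x\ge c\sqrt{v\log M/N}.$$

*Proof.* The first inequality follows from the definition of $\hat\jmath$. In normalized units, every error is at most $|z|+n/t_0$. The event on which Theorem 1 fails therefore contributes at most $1+1/t_0$ to the expected maximum error. This proves the upper bound.

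For the converse, fix $q$ disjoint pairs of assets. For each of the $M$ ways of choosing one asset from every pair, let $x^\circ$ put weight $1/q$ on the chosen assets, and let $\mu=qx^\circ/\sqrt N$. By Lemma 1, some diagonal candidate has expected return arbitrarily close to $\mu^\top x^\circ$. For $x\in\mathcal X$ we have $|x|\le|x^\circ|$, so
$$\mu^\top(x^\circ-x)\ge\frac q{2\sqrt N}|x-x^\circ|^2.$$
Draw the choices uniformly at random. The pairs are independent, and each has a fixed signal-to-noise ratio. Each of the $2q$ relevant coordinates of $x^\circ$ thus has mean posterior variance $c/q^2$. Every rule loses at least $c/\sqrt N=c\sqrt{vq/N}$ on average. □

If the Markowitz model is among the candidates, the selected portfolio trails it in expectation by at most the bound in Theorem 2. The next example shows that the gain over Markowitz can be much larger than this bound.

**EXAMPLE 1.** Let $n$ be a large multiple of $8$, let the assets be independent, and let $v=8/n$. Half of the assets have mean $0$ and variance $1$. The others have mean $1/\sqrt N$ and variance $4$. The optimal portfolio $x^*$ weights the second group equally.

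A feasible $x$ with total weight $f$ on the first group loses $f/\sqrt N$. It also satisfies $(x-x^*)^\top\Sigma(x-x^*)\le2vf$. With probability tending to one, it follows that $\sqrt N\hat\mu^\top x\le1+4\sqrt f+o(1)$ for all such $x$. Equal weights on the best-looking quarter of the first group are feasible and give $\sqrt N\hat\mu^\top x\ge1.25$ with probability tending to one. The Markowitz portfolio therefore has $f\ge c$, and its expected loss is at least $c\sqrt{nv/N}$.

With the matrix $\Xi(k)$ and $\kappa\to\infty$, the robust weights become proportional to $\sigma_i^k$, so $f\to1/(1+2^k)$. Take any family with $\log M\le n^{0.9}$ that contains $\Xi(\log_2n)$ with a sufficiently large radius. By Theorem 2, the selected portfolio closes a fraction $1-o(1)$ of the gap between the Markowitz and optimal returns.

## 4. Dense Estimation-Error Matrices

We now show that Theorem 2 fails when one candidate may be dense. The failure applies to every way of using the data, including rules that hold a portfolio different from both candidates.

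**THEOREM 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, $N\ge1$ and $v>0$, there are a diagonal covariance matrix $\Sigma$ and two candidates, the second of them diagonal, such that every rule $\hat x$ with values in $\mathcal X$ satisfies*
$$\sup_\mu\Big(\max_{j=1,2}\mathbb E\,\mu^\top x^j-\mathbb E\,\mu^\top\hat x\Big)\ge n^c\sqrt{v/N}.$$

The proof plants a random subtree in Gaussian noise. Its likelihood ratio has bounded variance but a large gradient, and a dense matrix can make (1) follow that gradient. The second-moment calculation is of the kind used for planted structures (Addario-Berry et al. 2010). The recursion resembles that of polymers on hierarchical lattices (Derrida and Griffiths 1989).

*Proof.* By rescaling, take $N=v=1$. The sample mean is sufficient, $\mathcal X$ is convex and returns are linear. We may therefore assume that $\hat x$ is a function of $\hat\mu$. The notation below is local to this proof.

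*Step 1: The planted subtree.* Let $b$ be a large absolute constant, and define $p\in(0,1)$ by $p^2=(e^{1/b}-1)/(e-1)$. Take the complete $b$-ary tree of depth $h$, with $d=b^h$ leaves. Mark the root, and mark each child of a marked node independently with probability $p$. Let $\theta\in\{0,1\}^d$ indicate the marked leaves.

Let $L=L_h$ be the likelihood ratio of $y\sim\mathcal N(\theta,I)$, averaged over $\theta$, against $y\sim\mathcal N(0,I)$. Write $\mathbb E_0$ for expectation under the latter law. Then $L_0=e^{y-1/2}$, and $L_{h+1}$ is a product of $b$ independent copies of $F=1-p+pL_h$.

We have $\mathbb E_0L_h=1$ and $\mathbb E_0L_0^2=e$. The choice of $p$ gives, by induction, $\mathbb E_0F^2=e^{1/b}$ and $\mathbb E_0L_h^2=e$. Hence $D_h=\mathbb E_0|\nabla L_h|^2$ satisfies $D_0=e$ and
$$D_{h+1}=bp^2e^{1-1/b}D_h\ge\tfrac32D_h,$$
because the multiplier tends to $e/(e-1)$ as $b\to\infty$.

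We also need fourth moments. We have $\mathbb E_0L_0^4=e^6$. If $\mathbb E_0L_h^4\le e^7$, then for large $b$,
$$\mathbb E_0F^4\le1+6(e^{1/b}-1)+5p^3(1+e^7)\le1+7/b.$$
So $\mathbb E_0L_h^4\le e^7$ for all $h$. Let $W_h=\mathbb E_0|\nabla L_h|^4$. Since $F^2\le1+pL_h^2$, we have $\mathbb E_0[F^2|\nabla L_h|^2]\le D_h+p\sqrt{e^7W_h}$. Expanding $|\nabla L_{h+1}|^4$ and using $bp^2\le1$ gives
$$W_{h+1}\le e^7p^4\Big[bW_h+b^2\big(D_h+p\sqrt{e^7W_h}\big)^2\Big]\le2e^7D_h^2+\frac{3e^{14}}bW_h.$$
As $W_0=e^6$, induction gives $W_h\le4e^7D_h^2$ for large $b$.

Write $D=D_h$, with $h\ge1$. Note that $L\ge(1-p)^b$. By the Paley–Zygmund inequality for $|\nabla L|^2$, and Markov's inequality for $|\nabla L|^2$ and $L$, there is a set $\mathcal G$ of null-law probability at least $c_1$ on which
$$L\ge c_1,\qquad c_1\sqrt D\le|\nabla\log L|\le C_2\sqrt D.\tag{12}$$
The constants $c_1$ and $C_2$ do not depend on $h$.

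*Step 2: A small linear program.* Let $\operatorname{kl}$ denote the Bernoulli relative entropy. For $s\in\mathbb R$ and $\pi_s=pe^s/(1-p+pe^s)$,
$$\log(1-p+pe^s)=\pi s-\operatorname{kl}(\pi,p)+\operatorname{kl}(\pi,\pi_s)\qquad(0\le\pi\le1).$$
Let $\Pi$ be the grid in $[0,1]$ with step $1/(2d^2)$. Round $\pi_s$ to $\pi\in\Pi$ in the direction of the nearer endpoint. Then $\operatorname{kl}(\pi,\pi_s)\le(\pi-\pi_s)^2/(\pi_s(1-\pi_s))\le1/d^2$.

For each non-root node $i$ and each $\pi\in\Pi$, introduce a variable $w_{i\pi}\ge0$. Impose
$$f_{\rm root}=1,\qquad f_i=\sum_\pi\pi\,w_{i\pi},\qquad\sum_\pi w_{i\pi}=f_{{\rm parent}(i)}.$$
Let $\bar u(w)\in[0,1]^d$ list the values $f_i$ at the leaves. Define
$$\operatorname{cost}(w)=\tfrac12\mathbf 1^\top\bar u(w)+\sum_{i,\pi}w_{i\pi}\operatorname{kl}(\pi,p)\ge0,\qquad\Lambda(y)=\max_w\big\{y^\top\bar u(w)-\operatorname{cost}(w)\big\}.$$

Solving this program from the leaves upward reproduces the recursion for $\log L$, with $\log(1-p+pe^s)$ replaced by $\max_{\pi\in\Pi}\{\pi s-\operatorname{kl}(\pi,p)\}$. The former function is increasing and $1$-Lipschitz, and there are at most $2d$ non-root nodes. Hence $\log L-2/d\le\Lambda\le\log L$.

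The Hessian of $\log L$ is the posterior covariance of $\theta$, so it is at most $(d/4)I$. If $w$ is optimal at $y$, then for every vector $\Delta y$,
$$\log L(y)-\frac2d+\Delta y^\top\bar u(w)\le\log L(y+\Delta y)\le\log L(y)+\Delta y^\top\nabla\log L(y)+\frac d8|\Delta y|^2.$$
Optimizing over $\Delta y$ gives
$$|\bar u(w)-\nabla\log L(y)|\le1.\tag{13}$$

*Step 3: The market.* Take the largest $h$ with $9d^3\le n$. Then $D\ge n^c$. Let $K$ and $a$ be positive parameters, and use the following independent assets.

- Each leaf $i$ is an asset with standard deviation $3d$ and mean $3d\,\theta_i$.
- One asset, labeled $*$, has standard deviation $3d$ and mean $3d\,a$.
- Each variable $w_{i\pi}$ is an auxiliary asset with mean $0$ and variance $1/K$.
- The remaining assets, of which there is at least one, are cash assets with mean $0$ and variance $1/K$.

For a portfolio $x$, put $u_i=3d\,x_i$ at the leaves and $u_*=3d\,x_*$. Its actual return is $\theta^\top u+au_*$, and feasibility implies $|u|^2+u_*^2\le1$. The leaf observations $y_i=\hat\mu_i/(3d)$ have law $\mathcal N(\theta,I)$. The other observations do not depend on $\theta$.

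Let $R=C_2\sqrt D+2$. To each feasible $w$, associate the portfolio $x(w)$ with $u=\bar u(w)/R$, $u_*=0$ and auxiliary weights $w_{i\pi}/(3d)$, with the remainder in one fixed cash asset. The leaf and auxiliary weights sum to at most one, so $x(w)$ lies in the simplex.

Using $\mathbf 1^\top x=1$ to make the constraints homogeneous, we find a matrix $B$ such that the portfolios $x(w)$ are exactly the points of the simplex with $Bx=0$. There is also a vector $g$ with $g^\top x(w)=\operatorname{cost}(w)/R$. The first candidate is
$$\Xi^1=gg^\top+KB^\top B+I/K,\qquad\kappa^1=1.$$

Fix the standardized noise, with $y\in\mathcal G$, and let $K\to\infty$. By (12) and (13), an optimal $w$ has $|\bar u(w)|<R$. So $x(w)\in\mathcal X$ for large $K$, and its objective value in (1) tends to $\Lambda(y)/R$.

The robust portfolio $x^1$ does at least as well. This forces $Bx^1\to0$. Since its penalty is at least $g^\top x^1$, every limit point of $x^1$ equals $x(w)$ for an optimal $w$. By (12) and (13), for large $h$,
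$$\liminf_{K\to\infty}\nabla L^\top u^1\ge\frac{L\,|\nabla\log L|\,(|\nabla\log L|-1)}R\ge c\sqrt D\qquad\text{on }\mathcal G.$$
Both $\nabla L$ and $u^1$ are nonnegative everywhere. Fatou's lemma gives an absolute constant $c_2>0$ such that, for any fixed $a$ and all large $K$,
$$\mathbb E_0[\nabla L^\top u^1]\ge2c_2\sqrt D.\tag{14}$$
Choose $a=c_2\sqrt D$, and then choose $K$ large.

The portfolio with $u_*=\sqrt{1-1/K}$ and the remainder in cash is feasible. By Lemma 1, we can take a diagonal second candidate whose expected return at $\theta=0$ is at least $a-1$.

*Step 4: No rule matches both candidates.* For any rule, the average of $\mathbb E[\theta^\top u]$ over the planted subtree equals $\mathbb E_0[\nabla L^\top u]$. By (14), the first candidate earns at least $2a$ on average over the planted subtree.

Take any rule, and put $\varrho=\mathbb E_0|u|^2$. Since $u_*\le1-|u|^2/2$, it earns at most $a(1-\varrho/2)$ at $\theta=0$. There it trails the second candidate by at least $a\varrho/2-1$. Averaged over the planted subtree, it earns at most $a+\sqrt{D\varrho}$ by the Cauchy–Schwarz inequality. There it trails the first candidate by at least $a-\sqrt{D\varrho}$.

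If $\varrho\le c_2^2/4$, the latter shortfall is at least $a/2$. Otherwise the former is at least $ac_2^2/8-1$. In both cases some $\mu$ gives a shortfall of order $\sqrt D$, which proves the theorem. □

It follows that, in this market, every estimator of the dense candidate's actual return has worst-case mean absolute error at least $n^c\sqrt{v/N}$, after decreasing $c$. A better estimator, compared with (3) for the diagonal candidate, would give a rule contradicting Theorem 3.

## 5. Conclusion

The existence theorem of Cornuéjols et al. (2024) shows that diagonal matrices can reach any feasible portfolio. Theorems 1 and 2 show that the best member of a finite diagonal family can be nearly matched using only the sample at hand, at a cost polylogarithmic in $n$ when $\alpha$ is bounded below and the family has polynomial size. Theorem 3 shows that general ellipsoids do not share this property.

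The results have several limits. They assume a known covariance matrix and a normal sample mean, and they do not address drift in $\mu$. The upper bounds are informative when the differences between candidates greatly exceed $\sqrt{v/N}$, as they can for large, diversified portfolios. We have not optimized the constants or tested (3) on market data. Theorem 3 is a worst-case statement with a very small exponent, and particular dense matrices may be easy to evaluate. We do not know whether the factor $\alpha^{-1/2}$ in Theorem 1 is necessary.

## References

Addario-Berry L, Broutin N, Devroye L, Lugosi G (2010) On combinatorial testing problems. *Annals of Statistics* 38(5):3063–3092.

Bellec PC, Zhang CH (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49(4):1864–1903.

Ben-Tal A, Nemirovski A (1999) Robust solutions of uncertain linear programs. *Operations Research Letters* 25(1):1–13.

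Bochnak J, Coste M, Roy MF (1998) *Real Algebraic Geometry* (Springer).

Broadie M (1993) Computing efficient frontiers using estimated parameters. *Annals of Operations Research* 45:21–58.

Chen J, Lei L, Sudijono T, Sun L, Xie T (2025) Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Cornuéjols G, Elçi Ö, Patil V (2024) Addressing estimation errors on expected asset returns through robust portfolio optimization. Preprint, Optimization Online.

Derrida B, Griffiths RB (1989) Directed polymers on disordered hierarchical lattices. *Europhysics Letters* 8(2):111–116.

Gupta V, Huang M, Rusmevichientong P (2024) Debiasing in-sample policy performance for small-data, large-scale optimization. *Operations Research* 72(2):848–870.

Gupta V, Rusmevichientong P (2021) Small-data, large-scale linear optimization with uncertain objectives. *Management Science* 67(1):220–241.

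Horn RA, Johnson CR (2013) *Matrix Analysis*, 2nd ed. (Cambridge University Press).

Iyengar G, Lam H, Wang T (2023) Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.

Leiner J, Duan B, Wasserman L, Ramdas A (2021) Data fission: Splitting a single data point. arXiv:2112.11079.

Pajor A, Tomczak-Jaegermann N (1986) Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97(4):637–642.

Paulsen D, Söhl J (2020) Noise fit, estimation error and a Sharpe information criterion. *Quantitative Finance* 20(6):1027–1043.

Pav SE (2026) Post-selection estimation of Sharpe ratios. arXiv:2606.01650.

Scherer B (2007) Can robust portfolio optimisation help to build better portfolios? *Journal of Asset Management* 7:374–387.

Siegel AF, Woodgate A (2007) Performance of portfolios optimized with estimation error. *Management Science* 53(6):1005–1015.

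Stein CM (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6):1135–1151.

Stubbs R, Vance P (2005) Computing return estimation error matrices for robust optimization. *Axioma Research Papers* 1:1–9.

Üstünel AS, Zakai M (2000) *Transformation of Measure on Wiener Space* (Springer).
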